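\documentclass[11pt]{article}
\usepackage[margin=1in,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks

\begin{document}

\title{Power Limits of Calibration Tests for Probit Propensity Scores\\
with Many Gaussian Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sant'Anna and Song test a propensity score model through the null hypothesis that
one of its members is calibrated. Although this hypothesis conditions on a single
index, we show that it carries a cost of dimension for every test that controls
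size under it. We consider a Probit model with Gaussian covariates of dimension
$d\to\infty$, $d=o(n)$, and departures from the link that are continuous,
compactly supported and orthogonal to linear functions. If the calibrated
parameter is known to lie within a small distance $t$ of the Probit coefficients,
the best detection rate against each such departure is $(1+t^{2}\sqrt d)/\sqrt n$.
When $t\to0$ and $t^2\sqrt d\to\infty$, we find the exact constant above which
power can tend to one. Over a fixed bounded parameter space that excludes
constant scores, the rate is $\sqrt{d/n}$. If the parameter is located by a
first-step estimator with error $O_p(\sqrt{d/n})$, the rate is
$n^{-1/2}+(d/n)^{3/2}$, which is parametric exactly when $d=O(n^{2/3})$. The
lower bounds do not apply to tests that control size only under correct
specification.
\end{abstract}

\section{Introduction}

Since \citet{RR83}, matching and weighting estimators of treatment effects have
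been built on the propensity score $p(X)=\mathbb P(D=1|X)$, where $D$ indicates
treatment and $X$ collects the covariates. With more than a few covariates, the
score is usually given a parametric form $q(X,\theta)$, and that form needs to be
checked. \citet{SSVY09} and \citet{SS19} check the restriction
\begin{equation}\label{H0}
H_0:\ \E[D\,|\,q(X,\theta_0)]=q(X,\theta_0)\quad\text{a.s., for some }\theta_0\in\Theta .
\end{equation}
In the language of forecasting, $H_0$ says that some member of the model is
\emph{calibrated}. Its appeal is that it conditions on one scalar. Sant'Anna and
Song combine this reduction with an orthogonal projection and stress three
features of the resulting tests. They are insensitive to the number of
covariates, they ask nothing of the first-step estimator beyond a rate of
convergence, and they detect departures of size $n^{-1/2}$. The supporting theory
holds the number of parameters fixed.

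In this paper we ask how much of this \emph{any} test of $H_0$ can retain when
the dimension $d$ grows, with $d=o(n)$. We work in the null design of their
simulations, a Probit model with Gaussian covariates. As in their local power
analysis, the alternative adds $\epsilon$ times a function $r$ of the index to
the score. For every continuous, compactly supported $r\neq0$ that is orthogonal
to linear functions, we obtain the following results.

First, suppose that $\theta_0$ is known to lie within a small distance $t$ of the
Probit coefficients. The smallest detectable $\epsilon$ is then of order
\[
\frac{1+t^2\sqrt d}{\sqrt n}.
\]
When $t\to0$ and the second term dominates, there is a sharp threshold, whose
constant is an explicit weighted norm of the twice integrated calibration error.
Second, over a fixed parameter space the rate is $\sqrt{d/n}$. Root-$n$ power is
thus lost as soon as $d\to\infty$, however slowly. Third, a first-step estimator
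with error $O_p(\sqrt{d/n})$ improves the rate to $n^{-1/2}+(d/n)^{3/2}$ and no
further. The three features above therefore cannot be combined under $H_0$ once
$d/n^{2/3}\to\infty$.

These bounds hold against a single alternative that is known to the researcher,
with a known covariate distribution. The departure may even be plainly visible in
a plot of $D$ against the true index. What cannot be detected is an interaction
between that index and one unknown linear combination of the other covariates. We
construct an interaction of this kind that makes a nearby score exactly
calibrated.

The closest lower bounds that we know are those of \citet{LHHD23}, who derive
minimax rates for testing the calibration of a \emph{given} predictor over
H\"older classes. With a given predictor, each fixed direction of departure is
detectable at the rate $n^{-1/2}$, and $d$ plays no role. Specification tests
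with many parameters are developed by \citet{TZ19}, \citet{JSBS20} and
\citet{E26}, among others. Their null hypotheses condition on observed
covariates, whereas \eqref{H0} conditions on an index that moves with the unknown
parameter. We are not aware of an earlier dimension-dependent lower bound for
\eqref{H0}.

Our arguments use several known ideas. Confining a nuisance parameter to a ball
around a pilot value follows \citet{BKW23}. Perturbing a distribution along a
hidden direction while preserving low moments is central to \citet{DKS17}. We
bound the resulting mixture by the second moment method \citep{IS03}. The sharp
threshold is of the type found for spiked covariance matrices by \citet{BBP05}
and studied as a testing problem by \citet{OMH13}. We attain it with cycle
statistics, as in \citet{MNS15} and \citet{KV17}. The new ingredients are the
exactly calibrated laws of Lemma \ref{lem:hide} and the converse inequality of
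Lemma \ref{lem:ineq}, which together tie \eqref{H0} to a spiked matrix problem.
The upper bound also needs a variance bound for cycle statistics that is uniform
over all propensity scores.

Section \ref{sec:frame} sets up the problem and presents the construction.
Section \ref{sec:asy} states the main results, and Section \ref{sec:conc}
concludes. All proofs are in the appendix.

\section{Testing Framework}\label{sec:frame}

\subsection{Background}

We observe $n$ independent copies of $(D,X)$, where $D\in\{0,1\}$ and
$X=(S,Z')'$ with $S\in\R$ and $Z\in\R^d$. Write $W=(1,X')'$,
$\theta=(a,\beta')'$ and $q(X,\theta)=\Phi(\theta'W)$, where $\Phi$ and $\phi$
are the standard normal distribution function and density. A law of $(D,X)$ is
\emph{calibrated at} $\theta$ if $\E[D|q(X,\theta)]=q(X,\theta)$ a.s. We use
$|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and
Frobenius norms, and $\E_n$ for sample means. Constants $C$ do not depend on $n$
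or $d$. Throughout,
\[
\nu=\sqrt{d/n}.
\]

The alternatives are centered at $\theta^\circ=(a^\circ,b^\circ,0')'$, with
$a^\circ$ and $b^\circ>0$ fixed. Put $q^\circ(s)=\Phi(a^\circ+b^\circ s)$ and
$V=q^\circ(1-q^\circ)$, and let $P_\epsilon$ be the law under which
\begin{equation}\label{alt}
X\sim N(0,I_{d+1}),\qquad p(X)=q^\circ(S)+\epsilon\, r(S).
\end{equation}
Any Probit model with nondegenerate Gaussian covariates and a nonzero slope
becomes $P_0$ after an affine change of the covariates. This includes designs
DGP1 and DGP6 of \citet{SS19}. With $\epsilon=n^{-1/2}$, \eqref{alt} is one of
the local alternatives in their Theorem 3.

\begin{assumption}\label{A1}
$d\to\infty$ and $d/n\to0$ as $n\to\infty$.
\end{assumption}

\begin{assumption}\label{A2}
The function $r$ is fixed, continuous, compactly supported and not identically
zero, with $\E[r(S)]=\E[Sr(S)]=0$. The sequence $\epsilon=\epsilon_n>0$ tends to
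zero.
\end{assumption}

The two moment conditions say that the departure leaves $\E[D]$ and $\E[DX]$
unchanged. They remove the part of a departure that a change in
$(a^\circ,b^\circ)$ would absorb.

Let $\mathcal N(t)$ be the set of laws with $X\sim N(0,I_{d+1})$ that are
calibrated at some $\theta_0$ with $|\theta_0-\theta^\circ|\le t$. The
\emph{power envelope} is
\[
\pi_n(\epsilon,t)=\sup\Big\{\E_{P_\epsilon}[\xi]:\ \sup_{P\in\mathcal N(t)}\E_P[\xi]\le\alpha\Big\},
\]
where $\alpha\in(0,1)$ and $\xi$ ranges over randomized tests based on the
sample. These tests may depend on $\theta^\circ$, $r$, $\epsilon$ and $t$.

\begin{remark}
The laws in $\mathcal N(t)$ need not satisfy $p(X)=q(X,\theta_0)$. This agrees
with the null hypothesis as stated by \citet{SS19}, who discuss calibrated but
misspecified scores in their Section 3.2. The proof of their Lemma A.3, however,
takes the residuals to be centered given $X$, which is stronger than \eqref{H0}.
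Our lower bounds concern \eqref{H0}. They say nothing about tests that are
allowed to reject calibrated but misspecified scores.
\end{remark}

\subsection{Calibrated laws that imitate a departure from the link}

We start from the familiar fact, also used by \citet{SS19}, that averaging out
Gaussian covariates preserves the Probit form.

\begin{lemma}\label{lem:probit}
Let $X\sim N(0,I_{d+1})$. If $u$ is a unit vector with first coordinate $\rho$,
then
\[
\E[q^\circ(S)\,|\,u'X]=\Phi(a_\rho+b_\rho u'X),\qquad
(a_\rho,b_\rho)=\frac{(a^\circ,\rho b^\circ)}{\sqrt{1+(b^\circ)^2(1-\rho^2)}} .
\]
In particular, for $h\in\R^d$ and $Y_h=S+h'Z$, we have
$\E[q^\circ(S)|Y_h]=\Phi(a(h)+b(h)Y_h)$ with
$(a(h),b(h))=(a^\circ,b^\circ)+O(|h|^2)$.
\end{lemma}

To obtain a calibrated law from $P_\epsilon$, it is therefore enough to cancel
$\epsilon\E[r(S)|Y_h]$ for one $h$. Define
\begin{equation}\label{info}
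R(s)=\E[r(S)(s-S)_+],\qquad \I=\int\frac{R(s)^2}{\phi(s)V(s)}\,ds .
\end{equation}
Here $R'(s)=\E[r(S)1\{S\le s\}]$ is the cumulative calibration error, and
$R''=r\phi$. Under Assumption \ref{A2}, $R$ has compact support and
$0<\I<\infty$. For a unit vector $v\in\R^d$ and $\tau>0$, integration by parts
gives
\begin{equation}\label{key}
\E[r(S)\,|\,Y_{\tau v}]
=\frac1{\tau^2}\,\E\Big[\frac{R(S)}{\phi(S)}\big\{(v'Z)^2-1\big\}\,\Big|\,Y_{\tau v}\Big].
\end{equation}
Subtracting $\epsilon/\tau^2$ times the interaction on the right from the
propensity score cancels the departure along $Y_{\tau v}$. When $v$ is unknown,
such an interaction can be detected only if its size is at least of order $\nu$.
This explains the rate $\tau^2\nu$. The interaction in \eqref{key} is unbounded,
so it does not define a probability. In the proof of the next lemma we make it
bounded by moving its tails along the level sets of $Y_{\tau v}$, which keeps the
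cancellation exact.

\begin{lemma}\label{lem:hide}
Let $r$ be as in Assumption \ref{A2} and let $\eta>0$. There are constants
$\lambda_0,C>0$ such that the following holds for all $n\ge1$, $d\ge2$,
$0<\tau\le1$ and $0<\epsilon\le\lambda_0\tau^2$. For each unit vector $v\in\R^d$
there is a law $Q_v\in\mathcal N(b^\circ\tau+C\tau^2)$, and the uniform mixture
$\bar Q=\int Q_v^n\,dv$ satisfies
\[
\int\Big(\frac{d\bar Q}{dP_\epsilon^n}\Big)^2dP_\epsilon^n
\le\Big(1-\frac{4(1+\eta)\,\I\,\epsilon^2}{\tau^4\nu^2}\Big)^{-1/2}
\]
whenever the term in parentheses on the right is positive. The same constants,
including $\I$, can be used for all centers sufficiently close to
$(a^\circ,b^\circ)$.
\end{lemma}

Conversely, a calibrated law can imitate the departure only through such an
interaction, up to terms of smaller order. Let $w$ solve $w''=R/(\phi V)$ with
$w(0)=w'(0)=0$. Its first three derivatives are bounded. Put
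\begin{gather*}
e=D-q^\circ(S),\qquad T=e\,w''(S),\qquad \Omega=\E[T(ZZ'-I_d)],\\
f_h=e\big\{w(S+h'Z)-w(S)-w'(S)h'Z-\tfrac12w''(S)(h'Z)^2\big\}.
\end{gather*}

\begin{lemma}\label{lem:ineq}
Let $r$ be as in Assumption \ref{A2} and fix $\bar t<b^\circ$. There is a
constant $C_0$ such that, for $t\le\bar t$ and $\bar\tau=t/(b^\circ-t)$, every
law in $\mathcal N(t)$ satisfies
\begin{equation}\label{ineq}
|\E[e\,w(S)]|\le\tfrac12\bar\tau^2\|\Omega\|+C_0\Gamma,
\end{equation}
where
\[
\Gamma=|\E[e]|+|\E[eS]|+\bar\tau^2|\E[T]|+\bar\tau|\E[eZ]|+\bar\tau|\E[e\,w'(S)Z]|
+\sup_{|h|\le\bar\tau}|\E[f_h]| .
\]
\end{lemma}

Under $P_\epsilon$ the left side of \eqref{ineq} equals $\epsilon\I$, while
$\Omega=0$. Our sharp test rejects when the data contradict \eqref{ineq}.

\section{Asymptotic theory}\label{sec:asy}

\subsection{The power envelope}

\begin{theorem}\label{th:env}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $0<t=t_n\le\bar t<b^\circ$.

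(i) Put $\kappa_n=(1+t^2\sqrt d)/\sqrt n$. Then $\pi_n(\epsilon,t)\to\alpha$ if
$\epsilon/\kappa_n\to0$, and $\pi_n(\epsilon,t)\to1$ if
$\epsilon/\kappa_n\to\infty$.

(ii) Suppose that $t\to0$, $t^2\sqrt d\to\infty$ and
$\epsilon/\epsilon_n^*\to c$, where
\[
\epsilon_n^*=\frac{t^2}{2(b^\circ)^2\sqrt{\I}}\sqrt{\frac dn}.
\]
If $c>1$, then $\pi_n(\epsilon,t)\to1$. If $c<1$, then
$\limsup_n\pi_n(\epsilon,t)\le1-(1-\alpha)^2\sqrt{1-c^2}$.
\end{theorem}

The parametric rate survives exactly when $\theta_0$ is located to within
$O(d^{-1/4})$. Beyond that radius, root-$n$ power is lost against every departure
from the link with finite information, with no condition on support or moments.

\begin{corollary}\label{cor}
Let Assumption \ref{A1} hold, with $t\le\bar t<b^\circ$ and
$t^2\sqrt d\to\infty$. Let $r$ be any fixed measurable function such that
$\E[r(S)^2/V(S)]<\infty$ and $0\le q^\circ+r/\sqrt n\le1$ for large $n$. Then
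$\pi_n(n^{-1/2},t)\to\alpha$.
\end{corollary}

\subsection{Power over a fixed parameter space}

If $\Theta$ contained the constant score $\mathbb P(D=1)$, then \eqref{H0} would
hold trivially. We therefore take
\[
\Theta=\{(a,\beta')':|a|\le K,\ 1/K\le|\beta|\le K\},
\]
with $K$ fixed and large enough that $\theta^\circ$ is an interior point.
Consider the Kolmogorov--Smirnov statistic minimized over the model,
\[
KS_n^{\min}=\inf_{\theta\in\Theta}\sup_{u\in[0,1]}
\sqrt n\,\big|\E_n[(D-q(X,\theta))1\{q(X,\theta)\le u\}]\big| .
\]

\begin{theorem}\label{th:fixed}
Let Assumptions \ref{A1} and \ref{A2} hold.

(i) If $\epsilon/\nu\to0$, then $\limsup_n\E_{P_\epsilon}[\xi_n]\le\alpha$ for
all tests $\xi_n$ that have level $\alpha$ under \eqref{H0} with
$X\sim N(0,I_{d+1})$.

(ii) The test that rejects when $KS_n^{\min}>\{\log(2/\alpha)/2\}^{1/2}$ has
level $\alpha$ under \eqref{H0}, for every $n$ and every law of $X$. Its power
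against $P_\epsilon$ tends to one if $\epsilon/\nu\to\infty$.
\end{theorem}

Minimizing over all parameters may look wasteful. Theorem \ref{th:fixed} shows
that no other test improves on its rate in any of the directions in Assumption
\ref{A2}.

\subsection{Power with a first-step estimator}

In addition to \eqref{H0}, Assumption 3.1 of \citet{SS19} requires an estimator
with $|\hat\theta_n-\theta_0|=O_p(n^{-1/2})$. In growing dimension the
corresponding requirement is $|\hat\theta_n-\theta_0|=O_p(\nu)$. Given a class of
covariate distributions, we call a test \emph{valid along} $\hat\theta_n$ if
$\limsup_n\E_{P_n}[\xi_n]\le\alpha$ for every sequence of laws $P_n$ that have
covariates in this class, are calibrated at some $\theta_{0n}$, and satisfy
$|\hat\theta_n-\theta_{0n}|=O_{P_n}(\nu)$. We call covariates \emph{uniformly
sub-Gaussian} if $\E\exp\{(u'X)^2/C\}\le2$ for some $C$, all $n$ and all unit
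vectors $u$.

\begin{theorem}\label{th:est}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\hat\theta_n$ be any
estimator with $|\hat\theta_n-\theta^\circ|=O_p(\nu)$ under $P_\epsilon$. Put
$\kappa_n=n^{-1/2}+(d/n)^{3/2}$.

(i) If $\epsilon/\kappa_n\to0$, then $\limsup_n\E_{P_\epsilon}[\xi_n]\le\alpha$
for every test that is valid along $\hat\theta_n$ for standard normal covariates.

(ii) For every sequence $\omega\to\infty$ there is a test, not depending on
$\theta^\circ$, $r$ or $\epsilon$, that is valid along $\hat\theta_n$ for
uniformly sub-Gaussian covariates and whose power against $P_\epsilon$ tends to
one if $\epsilon/(\omega^4\kappa_n)\to\infty$.
\end{theorem}

Since $\omega$ may grow arbitrarily slowly, $\kappa_n$ is the detection rate. An
estimator that meets the condition of the theorem is
\begin{equation}\label{mom}
\frac{(z_n,\mu_n')'}{\sqrt{1-|\mu_n|^2}},\qquad
z_n=\Phi^{-1}(\E_n[D]),\qquad \mu_n=\frac{\E_n[DX]}{\phi(z_n)} .
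\end{equation}
Indeed, $\E[D]$ and $\E[DX]$ are the same under $P_\epsilon$ and $P_0$, they are
estimated with error $O_p(\nu)$, and \eqref{mom} is a locally Lipschitz map that
returns $\theta^\circ$ at their population values.

An orthogonal projection is designed to remove the first-order effect $\nu$ of
the estimation error. Theorem \ref{th:est} shows that in this design the
second-order effect $\nu^2$ can also be removed, and that no method removes the
third-order effect $\nu^3$.

\begin{remark}
The lower bounds have a Logit counterpart. Let $S|D=j\sim N(m_j,1)$ with
$m_1>m_0$, and let $Z$ be standard normal and independent of $(D,S)$. Then
$Y_h|D=j\sim N(m_j,1+|h|^2)$, so $\E[D|Y_h]$ is a Logit whose coefficients move
by $O(|h|^2)$. The proof of Lemma \ref{lem:hide} then applies with the density of
$S$ in place of $\phi(s)$. The upper bounds on power in Theorems
\ref{th:env}--\ref{th:est} follow in the same way for this design.
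\end{remark}

\section{Conclusion}\label{sec:conc}

Conditioning on the score makes the calibration restriction one-dimensional for
each parameter value, but a test must still exclude every value that the null
hypothesis allows. For Gaussian Probit models we have measured the resulting loss
of power, up to constants for all small radii and exactly for shrinking radii
larger than $d^{-1/4}$ in order. With only a rate condition on the first step,
root-$n$ power extends to $d=O(n^{2/3})$ and no further.

The tests behind Theorems \ref{th:env} and \ref{th:est} serve to show that the
bounds are attained, and we have not studied their finite sample behavior. The
exact constant for a fixed radius remains open, as does the limiting power
envelope when $t^2\sqrt d$ has a finite positive limit.

\appendix
\section*{Appendix A: Mathematical Proofs}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{lemma}{0}
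\renewcommand{\thelemma}{A.\arabic{lemma}}

We begin with the lemmas of Section \ref{sec:frame}. Below, $N$ is a standard
normal variable independent of $S$.

\medskip\noindent\textbf{Proof of Lemma \ref{lem:probit}:}
Given $u'X$, the variable $S$ is normal with mean $\rho u'X$ and variance
$1-\rho^2$. Now use $\E[\Phi(x+cN)]=\Phi(x/\sqrt{1+c^2})$. For $Y_h$, take
$\rho=(1+|h|^2)^{-1/2}$ and $u'X=\rho Y_h$, so that
$(a(h),b(h))=(a_\rho,\rho b_\rho)$. \qed

\medskip\noindent\textbf{Proof of Lemma \ref{lem:hide}:}
\emph{Step 1: a bounded interaction.} Fix a smooth nondecreasing $\chi$ that
equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $L\ge1$ put
$\chi_{\pm1}(z)=\chi(\pm z-L)$ and $\chi_0=1-\chi_1-\chi_{-1}$. Define
\[
k_j(z)=\frac{(\phi\chi_j)''(z+j)}{\phi(z)},\qquad
B(s,z)=\sum_{j=-1}^{1}\frac{R(s-j\tau)}{\phi(s)}\,k_j(z).
\]
The function $k_0$ has compact support, equals $z^2-1$ on $[-L,L]$, and is
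bounded in absolute value by $C(1+z^2)$ uniformly in $L$. Since
$\phi(z\pm1)/\phi(z)=\exp(\mp z-1/2)$,
\[
|k_{\pm1}(z)|\le C(1+z^2)\exp(-|z|)\,1\{\pm z\ge L-1\}.
\]
For fixed $L$, it follows that $B$ is bounded and vanishes for $s$ outside a
compact set, both uniformly in $\tau\le1$. As $L\to\infty$, $B(S,N)$ converges in
$L^2$ to $R(S)(N^2-1)/\phi(S)$, again uniformly in $\tau$. Hence
$\E[B(S,N)^2/V(S)]\to2\I$. Moreover, $k_j\phi$ is the second derivative of a
rapidly decreasing function, so
\begin{equation}\label{rank}
\E[B(s,N)]=\E[NB(s,N)]=0\quad\text{for every }s .
\end{equation}

\emph{Step 2: exact calibration.} Let $f$ be smooth with compact support. The
substitution $(s,z)\mapsto(s+j\tau,z-j)$ leaves $s+\tau z$ unchanged. Apply it to
the $j$th term of $B$, use $\sum_j\chi_j=1$, and integrate by parts twice in $z$
and twice in $s$. This gives
\begin{align*}
\E[B(S,N)f(S+\tau N)]&=\iint R(s)\phi''(z)f(s+\tau z)\,ds\,dz\\
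&=\tau^2\iint R''(s)\phi(z)f(s+\tau z)\,ds\,dz=\tau^2\,\E[r(S)f(S+\tau N)] .
\end{align*}
Put $\lambda=\epsilon/\tau^2$, $p_\epsilon=q^\circ+\epsilon r$ and
$V_\epsilon=p_\epsilon(1-p_\epsilon)$. Let $Q_v$ have standard normal covariates
and propensity score $p_\epsilon(S)-\lambda B(S,v'Z)$. Note that
$\epsilon\le\lambda\le\lambda_0$. Choosing first $L$ large and then $\lambda_0$
small ensures that this score lies in $[0,1]$ and that
\[
J:=\E[B(S,N)^2/V_\epsilon(S)]\le2(1+\eta)\I .
\]
By continuity, the same choices can be made to work for all nearby centers. Under
$Q_v$, the identity above gives $\E[D|Y_h]=\E[q^\circ(S)|Y_h]$ for $h=\tau v$. By
Lemma \ref{lem:probit}, $Q_v$ is calibrated at $(a(h),b(h),b(h)h')'$, which lies
within $b^\circ\tau+C\tau^2$ of $\theta^\circ$.

\emph{Step 3: the second moment.} The likelihood ratio of one observation is
\[
\Lambda_v=\frac{dQ_v}{dP_\epsilon}=1-\lambda B(S,v'Z)\frac{D-p_\epsilon(S)}{V_\epsilon(S)} .
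\]
By \eqref{rank}, $B(s,\cdot)$ has an expansion in orthonormal Hermite polynomials
with coefficients $c_k(s)$, $k\ge2$. For unit vectors $v,\tilde v$ with inner
product $\rho$, we therefore have
\[
0\le\E_{P_\epsilon}[\Lambda_v\Lambda_{\tilde v}]
=1+\lambda^2\sum_{k\ge2}\rho^k\,\E\Big[\frac{c_k(S)^2}{V_\epsilon(S)}\Big]
\le\exp(\lambda^2J\rho^2).
\]
If $v$ and $\tilde v$ are independent and uniform, then
\[
\E[\rho^{2k}]=\frac{(2k-1)!!}{d(d+2)\cdots(d+2k-2)}\le\E[(N^2/d)^k].
\]
The second moment of $d\bar Q/dP^n_\epsilon$ is thus at most
$\E\exp(n\lambda^2JN^2/d)=(1-2\lambda^2J/\nu^2)^{-1/2}$. \qed

\medskip\noindent\textbf{Proof of Lemma \ref{lem:ineq}:}
The calibrated parameter can be written $(a,b,bh')'$, with $b\ge b^\circ-t$ and
$|h|\le\bar\tau$. With $Y=Y_h$, Lemma \ref{lem:probit} gives
\[
\E[e|Y]=\Phi(a+bY)-\Phi(a(h)+b(h)Y).
\]
Let $\Delta=(a-a(h),b-b(h))$. The product $\E[e|Y](\Delta_1+\Delta_2Y)$ is
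nonnegative. All coefficients are bounded, so on $|Y|\le1$ it is at least
$(\Delta_1+\Delta_2Y)^2/C$. Taking expectations yields
$|\Delta|^2\le C\,\E[e(\Delta_1+\Delta_2Y)]$, and hence
$|\Delta|\le C(|\E[e]|+|\E[eY]|)$. Since $w$ grows at most linearly,
\[
|\E[e\,w(Y)]|\le C|\Delta|\le C\big(|\E[e]|+|\E[eS]|+\bar\tau|\E[eZ]|\big).
\]
Now \eqref{ineq} follows from the identity
\[
\E[e\,w(Y)]=\E[e\,w(S)]+h'\E[e\,w'(S)Z]+\tfrac12h'\Omega h+\tfrac12|h|^2\E[T]+\E[f_h].
\]
\qed

\medskip
The next three lemmas supply confidence bounds for the terms in \eqref{ineq}.

\begin{lemma}\label{lem:vec}
Let $g_1,\dots,g_n$ be i.i.d.\ in $\R^k$, with mean $\mu$ and
$\|\E[g_1g_1']\|\le C$. For $\omega\ge1$ put
\[
U=\frac1{n(n-1)}\sum_{i\ne j}g_i'g_j,\qquad
\hat L=\sqrt{2|U|}+2\omega k^{1/4}n^{-1/2}.
\]
Then $\mathbb P(|\mu|>\hat L)\le C/\omega^2$ and
$\E[\hat L]\le C(|\mu|+\omega k^{1/4}n^{-1/2})$.
\end{lemma}

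\noindent\textbf{Proof of Lemma \ref{lem:vec}:}
Let $\Sigma$ be the covariance matrix of $g_1$. Then $\E[U]=|\mu|^2$ and
\[
\operatorname{Var}(U)=\frac{4\mu'\Sigma\mu}{n}+\frac{2\tr\Sigma^2}{n(n-1)}
\le C\Big(\frac{|\mu|^2}{n}+\frac{k}{n^2}\Big).
\]
By Chebyshev's inequality, outside an event of probability $C/\omega^2$,
\[
|\mu|^2\le|U|+\frac{\omega|\mu|}{\sqrt n}+\frac{\omega\sqrt k}{n}
\le|U|+\frac{|\mu|^2}{2}+\frac{3\omega^2\sqrt k}{2n}.
\]
This proves the first claim. The second follows from
$\E|U|\le C(|\mu|^2+\sqrt k/n)$. \qed

\begin{lemma}\label{lem:rem}
For every law with $X\sim N(0,I_{d+1})$ and every $\tau>0$,
\[
\E\sup_{|h|\le\tau}|\E_n[f_h]-\E[f_h]|\le C\tau^2\nu(\tau+\nu).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:rem}:}
We have $|w'(s+x)-w'(s)-w''(s)x|\le C\min(x^2,|x|)$. Hence, with
$M=|h'Z|+|\tilde h'Z|$,
\[
|f_h-f_{\tilde h}|\le C|(h-\tilde h)'Z|\min(M^2,M).
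\]
For integers $l\ge2$ we have $\min(M^2,M)^l\le M^{l+2}$. The Cauchy--Schwarz
inequality and Gaussian moments then give
\[
\E|f_h-f_{\tilde h}|^l\le l!\,C^l|h-\tilde h|^l\tau^{l+2},
\qquad |h|,|\tilde h|\le\tau .
\]
This is Bernstein's condition with variance factor $C\tau^4|h-\tilde h|^2$ and
scale $C\tau|h-\tilde h|$. Among $m$ increments with $|h-\tilde h|\le\delta$, the
largest absolute centered sample mean therefore has expectation at most
$C\delta\{\tau^2\sqrt{\log(2m)/n}+\tau\log(2m)/n\}$
\citep[Theorem 2.10 and Corollary 2.6]{BLM13}. Start from $f_0=0$ and chain along
$\tau2^{-i}$-nets of the ball, whose log-cardinalities are at most $Cd(i+1)$. The
resulting bound is
$C\sum_{i\ge0}2^{-i}\{\tau^3\nu\sqrt{i+1}+\tau^2\nu^2(i+1)\}$. \qed

\begin{lemma}\label{lem:cycle}
Let $(T_i,Z_i)$ be i.i.d., with $Z_i\sim N(0,I_d)$, $|T_i|\le\bar T$ and
arbitrary dependence between $T_i$ and $Z_i$. Put $A_i=T_i(Z_iZ_i'-I_d)$,
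$\Omega=\E[A_1]$ and $\sigma^2=\E[T_1^2]$. For a fixed even $m\ge4$, let $U_m$ be
the average of $\tr(A_{i_1}\cdots A_{i_m})$ over all tuples of distinct indices.
Then $\E[U_m]=\tr\Omega^m$ and, as $n,d\to\infty$, uniformly over such laws,
\[
\operatorname{Var}(U_m)^{1/2}\le\{\sqrt{2m}\,\sigma^m+o(1)\}\nu^m+o(1)\tr\Omega^m .
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:cycle}:}
The formula for the mean follows from independence. Constants below may depend on
$m$ and $\bar T$. Write $\bar A_i=A_i-\Omega$ and
$(n)_j=n(n-1)\cdots(n-j+1)$.

\emph{Step 1: Gaussian comparison.} Let $\Sigma$ be the covariance operator of
$A_1$ on symmetric matrices with the Frobenius inner product. Let
$G_l=(\Xi_l+\Xi_l')/\sqrt2$, where the $\Xi_l$ are independent matrices of
i.i.d.\ standard normal entries. Both $G_l$ and $ZZ'-I_d$ have covariance
operator $2\,\mathrm{Id}$. Hence $\Sigma\preceq2\bar T^2\mathrm{Id}$ and
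$\|\Omega\|_F\le\sqrt2\,\bar T$.

The second moment of a multilinear form in independent centered arguments is a
quadratic form in the tensor product of their covariance operators. It is
therefore linear and monotone in each of them. A direct computation gives
$\E[\tr(\Xi_1M_1\cdots\Xi_jM_j)^2]=\prod_l\|M_l\|_F^2$ for fixed matrices $M_l$.
Consequently,
\begin{equation}\label{word}
\E[\tr(\bar A_1M_1\cdots\bar A_jM_j)^2]
\le C\,\E[\tr(G_1M_1\cdots G_jM_j)^2]\le C\prod_{l=1}^j\|M_l\|_F^2 .
\end{equation}
The same holds if some of the $\bar A_l$ are replaced by $\sigma G_l$.

\emph{Step 2: terms that contain $\Omega$.} Substitute $A_i=\Omega+\bar A_i$.
Then $U_m-\tr\Omega^m$ is a sum of $2^m-1$ averages, over distinct indices, of
$\tr(\bar A_{i_1}\Omega^{k_1}\cdots\bar A_{i_j}\Omega^{k_j})$, where
$1\le j\le m$, $k_l\ge0$ and $\sum_lk_l=m-j$. Summands with different index sets
are uncorrelated. By \eqref{word}, each average has second moment at most
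\[
\frac{C\,j!}{(n)_j}\prod_l\tr\Omega^{2k_l}\le C\nu^{2j}\prod_l\frac{\tr\Omega^{2k_l}}{d}.
\]
Put $x=(\tr\Omega^m)^{1/m}\ge\|\Omega\|$. Factors with $k_l=0$ equal one. For
$k\ge1$, Jensen's inequality gives
$\tr\Omega^{2k}/d\le x^{2k-2}\tr\Omega^2/d\le x^{2k}d^{-2/m}$. If $j<m$, some
$k_l$ is positive, and the second moment is at most
\[
Cd^{-2/m}\nu^{2j}x^{2(m-j)}\le Cd^{-2/m}(\nu^{2m}+x^{2m}).
\]

\emph{Step 3: the leading term in the Gaussian case.} The average with $j=m$ has
second moment $\E[F(\bar A_1,\dots,\bar A_m)^2]/\{m!\,(n)_m\}$, where
$F(M_1,\dots,M_m)$ is the sum of $\tr(M_{\pi(1)}\cdots M_{\pi(m)})$ over all
permutations $\pi$. It remains to show that
\begin{equation}\label{lead}
\E[F(\bar A_1,\dots,\bar A_m)^2]=m!\,\{2m\sigma^{2m}+o(1)\}d^m .
\end{equation}
The entries of a single Gaussian matrix satisfy
$\E[G_{ij}G_{kl}]=\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$. Hence
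$\E[F(G_1,\dots,G_m)^2]/m!$ is a sum over the $2^mm!$ ways of matching the edges
of one $m$-cycle, with either orientation, to the edges of another. Each matching
identifies vertices, and it contributes $d$ raised to the number of vertex
classes. Every class meets both cycles, so there are at most $m$ classes. There
are exactly $m$ only for the $2m$ isomorphisms of the cycles. This proves
\eqref{lead} with $\sigma G_l$ in place of $\bar A_l$.

\emph{Step 4: the leading term in general.} With $\zeta=T_1^2-\sigma^2$ and
$Z=Z_1$,
\[
\Sigma-2\sigma^2\mathrm{Id}=\E[\zeta\,(ZZ'-I_d)^{\otimes2}]-\Omega^{\otimes2}.
\]
Let $h_{ij}$ and $h_{ijkl}$ be the entries of the Hermite tensors of $Z$ of
orders two and four, so that $(h_{ij})=ZZ'-I_d$. Then
\[
h_{ij}h_{kl}=h_{ijkl}+\delta_{ik}h_{jl}+\delta_{il}h_{jk}+\delta_{jk}h_{il}
+\delta_{jl}h_{ik}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}.
\]
We have $\E[\zeta]=0$, and Bessel's inequality bounds
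$\sum(\E[\zeta h_{ij}])^2$ and $\sum(\E[\zeta h_{ijkl}])^2$ by constants. The
Hilbert--Schmidt norm of $\Sigma-2\sigma^2\mathrm{Id}$ is thus $O(\sqrt d)$. This
operator acts on a space of dimension at most $d^2$, so its nuclear norm is
$O(d^{3/2})$.

Now replace the $\bar A_l$ by $\sigma G_l$ one at a time. Each replacement
changes $\E[F^2]$ by $\pm\tr\{(\Sigma-2\sigma^2\mathrm{Id})\mathcal Q\}$, where
$\langle M,\mathcal QM\rangle$ is the second moment of $F$ with that argument
fixed at $M$. Apply \eqref{word} with $j=m-1$, one factor $M$ and $m-2$ identity
factors. It gives $0\le\langle M,\mathcal QM\rangle\le Cd^{m-2}\|M\|_F^2$. The
total change is therefore $O(d^{m-1/2})$, which proves \eqref{lead}. \qed

\medskip
We now turn to the results of Section \ref{sec:asy}.

\medskip\noindent\textbf{Proof of Theorem \ref{th:env}:}
\emph{Impossibility.} Suppose that $\epsilon/\kappa_n\to0$. For those $n$ with
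$t^2\sqrt d\le1$, take $\bar Q=P_0^n$. Its likelihood ratio with respect to
$P_\epsilon^n$ has second moment $\{1+O(\epsilon^2)\}^n\to1$. For the other $n$,
take $\bar Q$ from Lemma \ref{lem:hide}, with $\tau$ a small fixed multiple of
$t$. Then $\epsilon/(\tau^2\nu)\to0$, and the second moment again tends to one.
In both cases,
\begin{equation}\label{tv}
\bar Q\text{ is a mixture of }n\text{-fold products of laws in }\mathcal N(t),
\qquad \|\bar Q-P^n_\epsilon\|_{TV}\to0 .
\end{equation}
Since the constant test has power $\alpha$, it follows that $\pi_n\to\alpha$.

In part (ii) with $c<1$, take $\eta$ small and let $\tau$ solve
$b^\circ\tau+C\tau^2=t$. Then $\tau\sim t/b^\circ$, $\epsilon/\tau^2\to0$ and
$4\I\epsilon^2/(\tau^4\nu^2)\to c^2$. For a test of level $\alpha$, the
Cauchy--Schwarz inequality gives
\[
(1-\alpha)^2\le(\E_{\bar Q}[1-\xi])^2
\le\{1-(1+\eta)c^2+o(1)\}^{-1/2}\,\E_{P_\epsilon}[1-\xi].
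\]
Letting $n\to\infty$ and then $\eta\to0$ proves the claim.

\emph{A test for $t\to0$.} Fix an even $m\ge4$ with $m^{-2}<\alpha$, and let
$\omega\to\infty$ at a rate chosen below. Define $\hat\Gamma$ from $\Gamma$ by
three replacements. Each absolute scalar mean is replaced by the absolute sample
mean plus $\omega/\sqrt n$. The two norms of mean vectors are replaced by their
bounds $\hat L$ from Lemma \ref{lem:vec}. The last term is replaced by
$\sup_{|h|\le\bar\tau}|\E_n[f_h]|+\omega\bar\tau^2\nu(\bar\tau+\nu)$. Also put
\[
\hat\sigma=(\E_n[T^2])^{1/2}+1/m,\qquad
\hat x=\big(2|U_m|+2m^2\hat\sigma^m\nu^m\big)^{1/m}.
\]
The test rejects when
\begin{equation}\label{test}
|\E_n[e\,w(S)]|>\omega/\sqrt n+\tfrac12\bar\tau^2\hat x+C_0\hat\Gamma .
\end{equation}

The statements in this paragraph hold uniformly over laws with standard normal
covariates. By Chebyshev's and Markov's inequalities and Lemmas \ref{lem:vec} and
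\ref{lem:rem}, with probability tending to one we have $\hat\Gamma\ge\Gamma$,
$|(\E_n-\E)[e\,w(S)]|\le\omega/\sqrt n$ and $\hat\sigma\ge\sigma+1/(2m)$. By
Lemma \ref{lem:cycle} and $\sqrt{2m}\le m$, with probability at least
$1-m^{-2}-o(1)$ we also have
\begin{equation}\label{cyc}
|U_m-\tr\Omega^m|\le m^2\hat\sigma^m\nu^m+\tfrac12\tr\Omega^m .
\end{equation}
This implies $\hat x^m\ge\tr\Omega^m\ge\|\Omega\|^m$. By Lemma \ref{lem:ineq},
the size of \eqref{test} over $\mathcal N(t)$ is at most $m^{-2}+o(1)$, which is
below $\alpha$ for large $n$.

Under $P_\epsilon$, the vector $Z$ is independent of $(D,S)$, so $\Omega$,
$\E[eZ]$ and $\E[e\,w'(S)Z]$ vanish. So do $\E[e]$ and $\E[eS]$, by Assumption
\ref{A2}. Moreover, $\E[T]=O(\epsilon)$, $\E[f_h]=O(\epsilon|h|^3)$ and
\[
\E[e\,w(S)]=\epsilon\int R''w=\epsilon\int Rw''=\epsilon\I,\qquad
\sigma^2\to\E[V(S)w''(S)^2]=\I .
\]
It follows that $\hat\Gamma=o(\epsilon)+O_p(\omega\gamma_n)$, where
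\[
\gamma_n=\frac{1+\bar\tau d^{1/4}}{\sqrt n}+\bar\tau^2\nu(\bar\tau+\nu).
\]
On the event \eqref{cyc} we have $\hat x\le(4m^2)^{1/m}\hat\sigma\nu$. There, the
left side of \eqref{test} minus the right side is at least
\begin{equation}\label{gap}
\epsilon\I\{1-o(1)\}
-\tfrac12(4m^2)^{1/m}\{\sqrt\I+1/m+o_p(1)\}\bar\tau^2\nu-O_p(\omega\gamma_n).
\end{equation}
If $\epsilon/\kappa_n\to\infty$, both $\bar\tau^2\nu$ and $\gamma_n$ are
$O(\kappa_n)=o(\epsilon)$. In part (ii) with $c>1$, we have
$\gamma_n=o(\bar\tau^2\nu)$ and $\epsilon\I/(\bar\tau^2\nu)\to c\sqrt\I/2$. In
either case, choose $\omega$ so that $\omega\gamma_n=o(\epsilon)$. For every
sufficiently large fixed $m$, \eqref{gap} is then positive with probability
tending to one. Thus $\liminf_n\pi_n\ge1-m^{-2}$, and we let $m\to\infty$.

\emph{Other radii in part (i).} By passing to subsequences, it remains to treat
$t$ bounded away from zero. Then $\kappa_n$ is of order $\nu$. For large $K$, the
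set $\Theta$ contains the ball of radius $\bar t$ around $\theta^\circ$. Theorem
\ref{th:fixed}(ii), whose proof below is independent of this one, gives
$\pi_n\to1$. \qed

\medskip\noindent\textbf{Proof of Corollary \ref{cor}:}
Write $\|f\|_*^2=\E[f(S)^2/V(S)]$ and
$g_\gamma(s)=\phi(a^\circ+b^\circ s)(\gamma_1+\gamma_2s)$. The matrix
$\E[\phi(a^\circ+b^\circ S)(1,S)'(1,S)]$ is positive definite, so we can choose
$\gamma$ such that $r-g_\gamma$ satisfies the two moment conditions of Assumption
\ref{A2}. These conditions are continuous in $\|\cdot\|_*$, and compactly
supported continuous functions are dense. Hence, for any $\eta>0$, some $r_1$ as
in Assumption \ref{A2} has $\|r-g_\gamma-r_1\|_*<\eta$.

Let $(a_n,b_n)=(a^\circ,b^\circ)+\gamma/\sqrt n$, and let $\tilde P$ have
standard normal covariates and score $\Phi(a_n+b_nS)+r_1(S)/\sqrt n$. By
dominated convergence,
\[
n\int\big(\sqrt{dP_{n^{-1/2}}}-\sqrt{d\tilde P}\big)^2
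\to\tfrac14\|r-g_\gamma-r_1\|_*^2 .
\]
The two $n$-fold products are therefore eventually within $\eta$ in total
variation. Apply Lemma \ref{lem:hide} to $r_1$ at the center $(a_n,b_n)$, with
$\epsilon=n^{-1/2}$ and $\tau$ a small fixed multiple of $t$. The resulting laws
belong to $\mathcal N(t)$ for large $n$, because $t\sqrt n\to\infty$. Since
$\epsilon^2/(\tau^4\nu^2)=1/(\tau^4d)\to0$, their mixture is within $o(1)$ of
$\tilde P^n$ in total variation. Thus $\limsup_n\pi_n\le\alpha+\eta$ for every
$\eta>0$. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{th:fixed}:}
Part (i) follows from \eqref{tv} with a small fixed $t$.

For the level in part (ii), condition on the values $q(X_i,\theta_0)$ and sort
the observations by them. The residuals $D_i-q(X_i,\theta_0)$ are then
independent and centered, and each takes values in an interval of length one. By
the maximal form of Hoeffding's inequality \citep{H63}, their largest absolute
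partial sum exceeds $x\sqrt n$ with probability at most $2\exp(-2x^2)$. This
proves the level.

For the power, write
\[
(D-q)1\{q\le u\}=D1\{q\le u\}-\int_0^11\{x<q\le u\}\,dx .
\]
The sets on the right form classes of VC dimension $O(d)$. The expected uniform
deviation of sample from population frequencies over such a class is at most
$C\nu$ \citep[Theorem 8.3.23]{V18}. It therefore suffices to show that the
population version of $KS_n^{\min}/\sqrt n$ is at least $\epsilon/C$ for large
$n$.

Write $\beta=bu$ with $b>0$ and $|u|=1$. Let $Y=u'X$, let $\rho$ be the first
coordinate of $u$, and put $\Delta=(a-a_\rho,b-b_\rho)$. By Lemma
\ref{lem:probit}, the population process is
\[
\Psi(y)=\epsilon\,\E[r(S)1\{Y\le y\}]
-\E[\{\Phi(a+bY)-\Phi(a_\rho+b_\rho Y)\}1\{Y\le y\}],
\]
which depends only on $(\epsilon,a,b,\rho)$. Suppose that
$\sup_y|\Psi(y)|=o(\epsilon)$ along some sequence. Pass to a subsequence on which
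$(a,b,\rho)$ converges and
$(\epsilon,\Delta)/(\epsilon+|\Delta|)\to(\epsilon_*,\Delta_*)$. Since
$\Psi\to0$, we must have $\Delta\to0$. The limit of $\rho$ is then nonzero,
because $b\ge1/K$. Dividing $\Psi$ by $\epsilon+|\Delta|$ and passing to the
limit gives
\[
\epsilon_*\E[r(S)|Y]=\phi(a+bY)(\Delta_{*1}+\Delta_{*2}Y),
\]
where $(a,b,\rho)$ now denote the limits and $(S,Y)$ is standard bivariate normal
with correlation $\rho$. Multiply by $\Delta_{*1}+\Delta_{*2}Y$ and take
expectations. The left side vanishes by Assumption \ref{A2}, so $\Delta_*=0$ and
$\epsilon_*=1$. Hence $\E[r(S)|Y]=0$. Conditioning on $Y$ multiplies the $k$th
Hermite coefficient of $r$ by $\rho^k\ne0$. Thus $r=0$, a contradiction. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{th:est}:}
\emph{Part (i).} Apply \eqref{tv} with $t=\nu$, for which
$(1+t^2\sqrt d)/\sqrt n=\kappa_n$. The variables
$O_n=|\hat\theta_n-\theta^\circ|/\nu$ are then tight under $\bar Q$. Given
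$\eta\in(0,1/2)$, choose $x_k$ such that $\bar Q(O_n>x_k)\le\eta4^{-k}$ for all
$n$ and all $k\ge1$. By Markov's inequality, the components $Q^n$ of the mixture
that satisfy $Q^n(O_n>x_k)\le2^{-k}$ for every $k$ carry weight at least
$1-\eta$. For each $n$, one of them has
$\E_Q[\xi_n]\ge\E_{\bar Q}[\xi_n]-2\eta$. The chosen laws are calibrated within
distance $\nu$ of $\theta^\circ$, and $O_n$ is tight under them. Validity along
$\hat\theta_n$ and \eqref{tv} now give
$\limsup_n\E_{P_\epsilon}[\xi_n]\le\alpha+2\eta$.

\emph{Part (ii): the test.} Let $\check\theta$ be the estimator \eqref{mom}
computed from the first half of the sample. If it is undefined or lies outside
$\Theta$, do not reject. Otherwise we condition on the first half, and all sample
means below refer to the second half. Let $\phi_\theta$ be the $N(a,|\beta|^2)$
density. Take a countable dense family $(\chi_k)_{k\ge1}$ in $C_c^\infty(\R)$ and
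define
\[
w_k=\frac{\chi_k^{(4)}}{\phi\,\phi_{\check\theta}},\qquad
\psi_k(D,y)=\{D-\Phi(y)\}w_k(y),\qquad M_k(\theta)=\E[\psi_k(D,\theta'W)].
\]
Rescale each $\chi_k$ so that $\psi_k$ and its first three derivatives in $y$ are
bounded by one for all $\check\theta\in\Theta$. Let $\hat M_k$ be the sample
version of $M_k$. Put $\omega_k=k^2\omega$ and
$\delta=\omega\nu+|\hat\theta_n-\check\theta|$. Let $\hat L_k$ be the bound of
Lemma \ref{lem:vec} for $|\nabla M_k(\check\theta)|$, computed with $\omega_k$.
Reject if, for some $k$,
\begin{equation}\label{test2}
|\hat M_k(\check\theta)|>\frac{\omega_k}{\sqrt n}+\delta\hat L_k
+\delta^2\big(\|\nabla^2\hat M_k(\check\theta)\|+\omega_k\nu\big)+\omega_k\delta^3 .
\end{equation}

\emph{Validity.} For uniformly sub-Gaussian covariates, the third derivatives of
$M_k$ in unit directions are bounded by $C$. Bernstein's inequality for the
subexponential variables $\psi_k''\,(u'W)^2$, with a union bound over a $1/4$-net
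of unit vectors $u$, gives
\[
\E\|\nabla^2\hat M_k(\check\theta)-\nabla^2M_k(\check\theta)\|\le C\nu .
\]
Hence, outside an event of probability $C\sum_k\omega_k^{-1}\to0$, for every $k$
we have at $\check\theta$
\[
|\hat M_k-M_k|\le\omega_k/\sqrt n,\qquad |\nabla M_k|\le\hat L_k,\qquad
\|\nabla^2M_k\|\le\|\nabla^2\hat M_k\|+\omega_k\nu .
\]
Calibration gives $M_k(\theta_{0n})=0$. The rate condition gives
$|\theta_{0n}-\check\theta|\le\delta$ with probability tending to one. On these
events and for large $n$, a Taylor expansion of $M_k$ at $\check\theta$ shows
that \eqref{test2} fails for every $k$.

\emph{Power.} Under $P_\epsilon$ we have $|\check\theta-\theta^\circ|=O_p(\nu)$,
so $\check\theta\in\Theta$ with probability tending to one and
$\delta=O_p(\omega\nu)$. The function $r((y-a^\circ)/b^\circ)/\phi(y)$ is nonzero
and compactly supported, so it is not a polynomial of degree at most three. We
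can therefore fix $k$ such that
\[
c_r:=\int r\Big(\frac{y-a^\circ}{b^\circ}\Big)\frac{\chi_k^{(4)}(y)}{\phi(y)}\,dy\ne0 .
\]
Write $M_k=M^0+\epsilon M^1$, where $M^0$ is the value of $M_k$ under $P_0$ and
$M^1(\theta)=\E[r(S)w_k(\theta'W)]$. The gradient and Hessian of $M^1$ are
bounded in norm, and $M^1(\check\theta)\to_pc_r$.

By Lemma \ref{lem:probit}, $\E[q^\circ(S)|\theta'W=y]=\Phi(y+\ell(y))$, where
$\ell$ is affine with coefficients of order $|\theta-\theta^\circ|$. Thus
\[
M^0(\theta)=\int\frac{\Phi(y+\ell(y))-\Phi(y)}{\phi(y)}\cdot
\frac{\phi_\theta(y)}{\phi_{\check\theta}(y)}\,\chi_k^{(4)}(y)\,dy .
\]
Put $\delta_1=\nu+|\check\theta-\theta^\circ|$ and let
$|\theta-\check\theta|\le\delta_1$. On the support of $\chi_k$, the first factor
is $\ell(y)-y\ell(y)^2/2+O(\delta_1^3)$. The second is
$1+\ell_2(y)+O(\delta_1^2)$, where $\ell_2$ is a quadratic polynomial with
coefficients of order $\delta_1$. Their product is
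$\ell+\ell\ell_2-y\ell^2/2+O(\delta_1^3)$. The polynomial part has degree at most
three, so it integrates to zero against $\chi_k^{(4)}$. Hence
$|M^0|\le C\delta_1^3$ on this ball. The third derivatives of $M^0$ are bounded.
Taking first and second central differences with step $\delta_1$ in an arbitrary
unit direction gives
\[
|\nabla M^0(\check\theta)|\le C\delta_1^2,\qquad
\|\nabla^2M^0(\check\theta)\|\le C\delta_1 .
\]

The left side of \eqref{test2} is therefore
$\epsilon\{|c_r|+o_p(1)\}+O_p(\kappa_n)$. By Lemma \ref{lem:vec}, the right side
is
\[
O_p\big(\omega n^{-1/2}+\omega^2\nu d^{1/4}n^{-1/2}+\omega^4\nu^3
+(\omega\nu+\omega^2\nu^2)\epsilon\big).
\]
Here $\nu d^{1/4}n^{-1/2}=(\nu^3n^{-1/2})^{1/2}\le\kappa_n$. Also
$\omega\nu\to0$, since $\omega^4\nu^3=o(\epsilon)$. The right side is thus
$o_p(\epsilon)$, and the power tends to one. \qed

\end{document}
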